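# A $\kappa^{3/2}$ Law for Blockwise Hierarchical Federated Learning with a Fixed Cluster Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blockwise hierarchical federated learning, $s$ clusters take turns around a ring, and each trains one submodel on its own data. We ask how large the learning rate can be, and whether a good assignment of submodels to clusters can raise the limit. Let the sample losses be convex and $L$-smooth, let their mean be $\mu$-strongly convex, and put $\kappa=L/\mu$. Let $\eta$ be the learning rate times the number $K$ of local steps. If $\ln s\le\kappa$, uniformly random assignment is stable for $\eta\le 1/(16L\sqrt\kappa)$. If $550/(L\sqrt\kappa)\le\eta\le c_0/\mu$, for an absolute constant $c_0$, then every assignment rule diverges on a quadratic problem whose losses share a minimizer. For losses with a common minimizer, large $\kappa$, and arbitrary rates $\eta_t\le1/L$, the best round complexity is therefore $\Theta(\kappa^{3/2}\ln(1/\epsilon))$. Without strong convexity, the best error after many rounds $T$ is $\Theta(T^{-2/3})$. These results concern a fixed cluster order and no outer learning rate, and we show that both conditions matter. In particular, suppose the ring is traversed in both directions and assignments are drawn with replacement in a fraction $(s-1)/(sK)$ of the epochs. On quadratics with a common minimizer and exact gradients, $O_s(\kappa^{5/4}\ln(1/\epsilon))$ rounds then suffice, whereas every other fraction has a stability threshold of order $\kappa^{-1/2}$.

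## I. Introduction

Satellite networks allow clients in remote regions to join federated learning (FL), but these clients can rarely afford to train or upload a whole model. Hierarchical federated learning (HFL) groups them into clusters, and block coordinate descent (BCD) reduces each cluster's task to one submodel. The ParaBlock++ framework of Wang and Tan [1] combines the two. Each cluster trains a submodel and hands it to the next cluster on a ring, so that every cluster works with the latest parameters. FedCyBGD [2] uses a similar Gauss–Seidel sweep to fine-tune language models.

Fresh parameters are expected to make such sweeps faster than simultaneous, Jacobi-type updates. However, the convergence theorems of [1] assume that the iterates remain bounded [1, Assumption 8]. This leaves a basic design question open: *for which learning rates is the sweep stable, and can the choice of who trains which submodel enlarge that range?*

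Neither ingredient is dangerous alone. With a single loss, every block gradient step of length at most $1/L$ is a descent step. With several strongly convex losses and no blocks, every such step is a contraction. We show that their combination is stable only at rates smaller by a factor $\sqrt\kappa$. Our contributions are as follows.

- **A stability guarantee.** For convex smooth sample losses and $\ln s\le\kappa$, random assignment converges linearly to a neighborhood of the optimum when $\eta\le1/(16L\sqrt\kappa)$. The result covers stochastic gradients and heterogeneous clients. It assumes neither bounded iterates nor bounded gradient dissimilarity.
- **A matching barrier for every assignment rule.** With a fixed cluster order, one quadratic instance defeats all rules, including adaptive ones, when $550/(L\sqrt\kappa)\le\eta\le c_0/\mu$. For losses with a common minimizer and rates $\eta_t\le1/L$, we obtain the exact orders $\kappa^{3/2}\ln(1/\epsilon)$ and $T^{-2/3}$, for large $\kappa$ and $T$. All constants are independent of $s$ and $K$. The Jacobi update with one local step needs only $O(\kappa\ln(1/\epsilon))$ rounds on the same class.
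- **Two ways past the barrier.** For losses with a common minimizer, an outer learning rate of $\sqrt\kappa$ restores linear dependence on $\kappa$. Without one, shuffling the cluster order does not remove the barrier, whether assignments are drawn with or without replacement. One exact mixture of the two does remove it, and gives the exponent $5/4$ on quadratics with exact gradients.

Section II reviews related work and Section III formulates the problem. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Related Work

### A. Block Coordinate Descent

For a single strongly convex loss, cyclic BCD needs a number of sweeps linear in $\kappa$ [5]. The known gaps between cyclic and randomized orders depend on the number of blocks [6]. Xu and Yin [4] analyze stochastic Gauss–Seidel sweeps under a bounded-iterate assumption, which [1] inherits.

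Zhu et al. [7] compare Gauss–Seidel and Jacobi steps on one objective through a second-order expansion involving the strictly lower triangular part of the Hessian. Rosca et al. [8] give related expansions for two-player games. We use an expansion of this kind, but with rows taken from different Hessians and over an unbounded horizon.

### B. Blockwise Federated Learning

In ParaBlock [3], all clients train the same block in a given round, and the analysis assumes uniformly bounded gradient dissimilarity. Mishchenko et al. [9] let workers update different random blocks simultaneously with one step each. They obtain $O(\kappa\ln(1/\epsilon))$ rounds when the losses share a minimizer. Szlendak et al. [10] introduce the variant based on random permutations.

Shulgin and Richtárik [11] study subnetwork training on quadratics. They observe that the symmetrized product of a Hessian with its diagonal can be indefinite, and such products also appear in our Theorem 3. Separate inner and outer learning rates are standard in FL [12] and are allowed in [2]. We know of no earlier lower bound, or sharp dependence on $\kappa$, for sequential sweeps by heterogeneous clusters.

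### C. Sampling Orders

Rotating blocks among workers without replacement is familiar from distributed matrix factorization [13]. For whole-model updates on smooth convex problems, sampling without replacement is known to compare favorably with independent sampling [14]. Reversing an epoch to cancel a commutator is the idea of Strang splitting, used for stochastic gradient methods in [15], [16]. In our setting reversal leaves a harmful second-order term, and the mixture in Theorem 3 is designed to cancel it.

## III. Hierarchical FL Problem Formulation

### A. Objective Functions

The model $x$ consists of $s\ge2$ blocks, and $P_b$ is the orthogonal projection onto block $b$. There are $s$ clusters $\mathcal C_1,\dots,\mathcal C_s$. Client $j\in\mathcal C_i$ has a data distribution $\mathcal D_j$ and a weight $\omega_j\ge0$, with $\sum_{j\in\mathcal C_i}\omega_j=1$. The client, cluster and global losses are
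$$
f_j(x)=\mathbb E_{\xi\sim\mathcal D_j}f(x;\xi),\qquad F_i=\sum_{j\in\mathcal C_i}\omega_jf_j,\qquad F=\frac1s\sum_{i=1}^sF_i .
$$
We write $\mathbb E_i$ for the average $\sum_{j\in\mathcal C_i}\omega_j\mathbb E_{\xi\sim\mathcal D_j}$. There is no nonsmooth regularizer.

### B. Hierarchical Update Rules

Global round $t$ uses a permutation $\pi_t$ of the blocks, called the *assignment*, and a learning rate $\alpha_t$. Starting from $X_1=x^t$, the clusters act in the order $i=1,\dots,s$.

*1) Client update.* Each client in cluster $i$ starts from $X_i$. It takes steps $x\leftarrow x-\alpha_tP_{\pi_t(i)}\nabla f(x;\xi)$, each with a fresh sample.

*2) Cluster update.* After every $H$ steps, the cluster averages its clients' models with weights $\omega_j$. After $E$ such cluster rounds, it passes on the result $X_{i+1}=X_i+d_i$.

*3) Global update.* With $d=\sum_id_i$, set $x^{t+1}=x^t+\nu d$. The outer learning rate is $\nu=1$ unless stated otherwise.

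This is the sequential rule on which the analysis in [1, Sec. VII] is based, with the shuffle read as a reassignment of submodels. It is also [2, Algorithm 1] without compression when each cluster has one client.

One could instead fix the assignment and shuffle only the order, but that method generally has the wrong limit. For $F_i(x)=\frac12\|x-c_i\|^2$, block $i$ would tend to $P_ic_i$ in any order.

## IV. Convergence Analysis

### A. Notations

Put $K=EH$ and $\eta_t=K\alpha_t$, and drop the index when the rate is constant. *Random assignment* means that the $\pi_t$ are independent and uniform. Norms are Euclidean or spectral, and $R=\|x^0-x^*\|$.

### B. Assumptions

**Assumption 1** (Smoothness and Convexity). Every $f(\cdot;\xi)$ is convex and $L$-smooth. The loss $F$ has a minimizer $x^*$, and
$$\sigma_*^2:=\frac1s\sum_i\mathbb E_i\|\nabla f(x^*;\xi)\|^2<\infty .$$

**Assumption 2** (Strong Convexity). The loss $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$.

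The case $\sigma_*=0$ is that of a common minimizer.

### C. Convergence Results

**Theorem 1** (Convergence under random assignment). Let Assumption 1 hold, and use random assignment.

(a) Let Assumption 2 hold with $\ln s\le\kappa$. If $\eta\le1/(16L\sqrt\kappa)$ and $0<\nu\eta\le1/(16L)$, then
$$
\mathbb E\|x^T-x^*\|^2\le\Big(1-\frac{\nu\eta\mu}2\Big)^TR^2+\Big(\frac{16\nu\eta}{\mu}+200\eta^2\kappa^2\Big)\sigma_*^2 .
$$

(b) If $\sigma_*=0$, $\nu=1$, $\ln s\le T^{2/3}$ and $\eta=1/(16LT^{1/3})$, then $\bar x=\frac1T\sum_{t<T}x^t$ satisfies
$$\mathbb EF(\bar x)-F(x^*)\le 32LR^2\,T^{-2/3}.$$

In the next theorem, a *quadratic instance* has blocks of dimension two and exact gradients. All clients of cluster $i$ have the same $L$-smooth, $\mu$-strongly convex quadratic loss, minimized at $x^*=0$. The instance includes a starting point $x^0\neq0$.

**Theorem 2** (A barrier for every assignment rule). There are absolute constants $c_0,C_0,\kappa_0>0$ such that the following hold for all $s\ge2$ and $K\ge1$, with $\nu=1$.

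(a) If $550/(L\sqrt\kappa)\le\eta\le c_0/\mu$, there is a quadratic instance on which every sequence of assignments gives
$$\|x^t\|^2\ge(1+\eta\mu)^tR^2\qquad\text{for all }t .$$

(b) If $\kappa\ge\kappa_0$, there is a quadratic instance, depending only on $s,L,\mu$, with the following property. For every sequence of assignments, every sequence $0\le\eta_t\le1/L$, and every convex combination $\hat x$ of $x^0,\dots,x^T$,
$$\|\hat x\|^2\ge(1-C_0\kappa^{-3/2})^TR^2 .$$
Here $C_0\kappa_0^{-3/2}\le1/2$.

Both bounds hold for each sequence separately. They therefore cover randomized rules, and rules that inspect the losses and the iterates. When $K\le c_0\kappa$, the upper limit in (a) includes every $\alpha\le1/L$.

**Corollary 1** (Exact orders). Let Assumption 1 hold with $\sigma_*=0$, and let $\nu=1$. Optimize the worst-case guarantee over all assignment rules, all rates $\eta_t\le1/L$, and all convex combinations $\hat x$ of the iterates.

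- Under Assumption 2 with $\kappa\ge\max\{\kappa_0,\ln s\}$ and $\epsilon\le1/2$, reaching $\mathbb E\|\hat x-x^*\|^2\le\epsilon R^2$ takes $\Theta(\kappa^{3/2}\ln(1/\epsilon))$ rounds.
- Without Assumption 2, if $T^{2/3}\ge\ln s$, the objective error after $T$ rounds is $\Theta(LR^2T^{-2/3})$.

The constants are absolute, and random assignment attains both orders.

For comparison, take $K=1$, $\sigma_*=0$ and one client per cluster, and let all clusters evaluate their gradients at $x^t$. With random assignment and $\eta=1/L$, this Jacobi update contracts $\mathbb E\|x^t-x^*\|^2$ by $1-1/\kappa$ per round. This is the calculation of [9], and it follows from (1) below. Thus, in the worst case, *using fresh parameters costs a factor of order $\sqrt\kappa$*.

Theorem 1(a) with $\eta=1/(16L\sqrt\kappa)$ and $\nu=\sqrt\kappa$ recovers the factor $1-1/(32\kappa)$. It does so by making each sweep nearly a Jacobi step.

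The mechanism behind Theorem 2 is as follows. The instance has a flat direction of curvature about $\delta^2$, where $\delta$ is of order $\kappa^{-1/2}$ and $L$ is of order one. Convexity still permits each cluster to couple this direction to the others with strength $\delta$. These couplings cancel in $F$. During a sweep, however, later clusters react to the displacements made by earlier ones. This produces an outward drift of order $\eta^2\delta$, against a restoring force of order $\eta\delta^2$.

### D. Changing the Cluster Order

Now allow the cluster order to vary. Divide time into independent, identically distributed *epochs* of $s$ rounds. An epoch is a list of $s^2$ turns, each a pair (cluster, block). We call the schedule *reversible with parameter $p$* if two conditions hold.

1. With probability $p$, the epoch's $s$ assignments are independent and uniform. With probability $1-p$, every pair occurs exactly once in the epoch.
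2. The law of the list is invariant under reversal.

For example, use random assignment with probability $p$ and the rotation $\pi_t(i)=i+t \bmod s$ otherwise, and run the whole epoch backwards with probability $1/2$. This uses only the ring's links, in both directions. Shuffling both the order and the assignment independently in every round is another example, with $p=1$.

**Theorem 3** (One mixture passes the barrier). Let $\nu=1$, and use a reversible schedule with constant $\eta$ and exact gradients. Let all clients of cluster $i$ have the loss $\frac12x^\top A_ix$, where $0\preceq A_i\preceq LI$ and $\frac1s\sum_iA_i\succeq\mu I$. Put
$$p^*=\frac{s-1}{sK}.$$

(a) There is $c_s>0$, depending only on $s$, such that
$$\mathbb E\|x^{ks}\|^2\le2(1-s\eta\mu)^kR^2\qquad\text{for all }k .$$
This holds for every $p$ when $\eta\le c_s/(L\kappa^{1/2})$, and for $p=p^*$ when $\eta\le c_s/(L\kappa^{1/4})$.

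(b) If $p\ne p^*$, there are $C,c>0$, depending only on $s,K,p$, with the following property. For every $\eta\in[C/(L\sqrt\kappa),\,c/\mu]$, there is a quadratic instance on which $\|\mathbb Ex^{ks}\|$ grows exponentially in $k$.

Hence $p=p^*$ needs $O_s(\kappa^{5/4}\ln(1/\epsilon))$ rounds. Since $0<p^*<1$, pure sampling with replacement and pure sampling without replacement both fall under (b). Their harmful second-order terms have opposite signs, and $p^*$ balances them.

## V. Conclusion and Future Work

We have determined, up to absolute constants, the learning rate at which a blockwise sweep with a fixed cluster order loses stability. No assignment rule improves on uniform shuffling by more than a constant factor in the worst case. An outer learning rate improves the dependence on $\kappa$, and on quadratics so does a suitably mixed two-way schedule.

Several questions remain. We have not optimized the constants, and we give no experiments. Theorem 2(a) does not cover $\eta>c_0/\mu$, where local training approaches exact block minimization. We also do not know whether the exponent $5/4$ is optimal, or whether it extends beyond quadratics.

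## Appendix A: Technical Lemmas

A convex $L$-smooth function $\phi$ satisfies
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$$
by [18, Theorem 2.1.5]. Consequently, a gradient step of length at most $2/L$ is nonexpansive. Define
$$
G(x)^2=\frac1s\sum_i\mathbb E_i\|\nabla f(x;\xi)\|^2,\qquad \Delta(x)=\langle\nabla F(x),x-x^*\rangle .
$$
Averaging the inequality above with $y=x^*$, and applying Minkowski's inequality, gives
$$
G(x)\le\sigma_*+\sqrt{L\Delta(x)} .\tag{1}
$$
Also $\Delta(x)\ge F(x)-F(x^*)$, and under Assumption 2, $\Delta(x)\ge\mu\|x-x^*\|^2$.

**Lemma A.1.** Let Assumption 1 hold with $x^*=0$, and put $h=\nu\eta$. Suppose that $\eta L\sqrt{1+\ln s}\le1/2$ and $hL\le1/16$. Then one round from $x$ with a uniform assignment $\pi$ satisfies
$$
\mathbb E\|x^+\|^2\le(1+50h\eta^2L^3)\|x\|^2-h\Delta(x)+10h\eta L\sigma_*\|x\|+8h^2\sigma_*^2 .\tag{2}
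$$

*Proof.* Write $G=G(x)$ and $\Delta=\Delta(x)$. Reveal $\pi(i)$ just before cluster $i$ starts.

*Step 1: one cluster.* Condition on the past, including $b=\pi(i)$, and put $\gamma_i^2=\mathbb E_i\|P_b\nabla f(X_i;\xi)\|^2$. Let $m_{j,k}$ be client $j$'s displacement from $X_i$ after $k$ local steps.

The map $m\mapsto m-\alpha P_b\nabla f(X_i+m;\xi)$ is nonexpansive on block $b$. Comparing with $m=0$ shows that a step increases $\|m\|$ by at most $\alpha\|P_b\nabla f(X_i;\xi)\|$. Averaging over clients does not increase their weighted mean square. By Minkowski's inequality,
$$\Big(\sum_j\omega_j\mathbb E\|m_{j,k}\|^2\Big)^{1/2}\le k\alpha\gamma_i .$$
Averaging preserves $\sum_j\omega_jm_{j,k}$, so
$$\mathbb Ed_i=-\alpha\sum_{k<K}\sum_j\omega_j\,\mathbb EP_b\nabla f_j(X_i+m_{j,k}).$$
Hence, conditionally,
$$
\mathbb E\|d_i\|^2\le\eta^2\gamma_i^2,\qquad \mathbb Ed_i=-\eta P_b\nabla F_i(X_i)+\beta_i,\qquad\|\beta_i\|\le\tfrac12\eta^2L\gamma_i ,\tag{3}
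$$
where $\beta_i$ lies in block $b$.

*Step 2: the size of a sweep.* Let $\Gamma^2=\mathbb E\sum_i\gamma_i^2$, which is finite by (3) and induction on $i$. The $d_i$ lie in orthogonal blocks, so
$$\mathbb E\|X_i-x\|^2\le\eta^2\Gamma^2\qquad\text{for all }i\le s+1 .$$
Given the work of clusters $1,\dots,i-1$, the block $\pi(i)$ is uniform among $n_i=s-i+1$ unused blocks. Therefore
$$
\mathbb E\,\mathbb E_i\big\|P_{\pi(i)}\big(\nabla f(X_i;\xi)-\nabla f(x;\xi)\big)\big\|^2\le L^2\eta^2\Gamma^2/n_i .
$$
Each $\pi(i)$ is marginally uniform, so $\sum_i\mathbb E\,\mathbb E_i\|P_{\pi(i)}\nabla f(x;\xi)\|^2=G^2$. Minkowski's inequality now gives $\Gamma\le G+\eta L\sqrt{1+\ln s}\,\Gamma$. Thus $\Gamma\le2G$ and $\mathbb E\|d\|^2\le4\eta^2G^2$.

*Step 3: the bias.* Let $U_i$ project onto the unused blocks. The conditional mean of $P_{\pi(i)}$ is $U_i/n_i$, and $\mathbb E\|U_ix\|^2=n_i\|x\|^2/s$. By Cauchy–Schwarz,
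$$
\sum_i\big|\mathbb E\langle x,P_{\pi(i)}(\nabla F_i(X_i)-\nabla F_i(x))\rangle\big|\le\eta L\Gamma\|x\|\sum_i\frac1{\sqrt{sn_i}}\le2\eta L\Gamma\|x\| .
$$
Moreover, $\sum_i\mathbb EP_{\pi(i)}\nabla F_i(x)=\nabla F(x)$. The $\beta_i$ are orthogonal, so $\mathbb E\langle x,\sum_i\beta_i\rangle\le\frac12\eta^2L\Gamma\|x\|$. With (3), these give
$$\langle x,\mathbb Ed\rangle\le-\eta\Delta+5\eta^2LG\|x\| .$$

*Step 4: conclusion.* We have shown that
$$\mathbb E\|x+\nu d\|^2\le\|x\|^2-2h\Delta+10h\eta LG\|x\|+4h^2G^2 .$$
Insert (1), and use the two bounds
$$
10h\eta L\|x\|\sqrt{L\Delta}\le\tfrac12h\Delta+50h\eta^2L^3\|x\|^2,\qquad 4h^2G^2\le8h^2\sigma_*^2+\tfrac12h\Delta .
$$
This proves (2). ∎

**The hard losses.** Write $x=(z,y)\in\mathbb R^s\times\mathbb R^s$, with block $b$ equal to $(z_b,y_b)$. Let $v=s^{-1/2}(1,\dots,1)^\top$, $\Pi=vv^\top$ and $Q=I-\Pi$. Define
$$
\chi_i=\begin{cases}1,&i\le\lfloor s/2\rfloor,\\-1,&i>\lceil s/2\rceil,\\0,&\text{otherwise,}\end{cases}
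$$
so that $\sum_i\chi_i=0$. For $0<\delta\le1/4$ and $|q_i|\le5/16$, put
$$
A_i=\begin{pmatrix}3\delta^2\Pi+Q&\delta\chi_i\Pi+q_iQ\\ \delta\chi_i\Pi+q_iQ&I\end{pmatrix}.\tag{4}
$$
On the ranges of $\Pi$ and $Q$, this matrix reduces respectively to
$$\begin{pmatrix}3\delta^2&\delta\chi_i\\\delta\chi_i&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&q_i\\q_i&1\end{pmatrix}.$$
Hence $\delta^2I\preceq A_i\preceq\frac32I$.

Let $e=(v,0)$. Decompose $x=\zeta e+x_\perp$, where $\zeta=v^\top z$ and $x_\perp=(u,y)$ with $u=Qz$. Put $\rho=\|x_\perp\|$.

The next lemma exhibits an indefinite quadratic form whose growth is controlled under every assignment. This is a discrete version of Chetaev's method for proving instability [17].

**Lemma A.2.** Take $q_i=\chi_i/16-1/4$, and define
$$V(x)=\zeta^2-a\rho^2,\qquad a=\frac1{16\delta}.$$
There is an absolute constant $\eta_0\in(0,1/2]$ with the following property. For all $s\ge2$, $K\ge1$, $0\le\eta\le\eta_0$, all assignments and all $x$, one round on the losses $\frac12x^\top A_ix$ gives
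$$
V(x^+)\ge\Big(1+\frac{\eta^2\delta}{24}-7\eta\delta^2\Big)V(x).\tag{5}
$$
If $V(x)>0$ and $\zeta(x)>0$, then also $\zeta(x^+)>0$.

*Proof.* Every $A_i$, and the form $V$, is invariant under permutations of the blocks. We may therefore assume $\pi(i)=i$. All implied constants in this proof are absolute.

*Step 1: the sweep.* Let $S=\operatorname{diag}(\chi_i)$, $\Lambda=\operatorname{diag}(q_i)$ and $w=Sv$. Then $w\perp v$ and $\|w\|\le1$. Put
$$
J=\sum_iP_iA_i=\begin{pmatrix}3\delta^2\Pi+Q&B\\B&I\end{pmatrix},\qquad B=\delta S\Pi+\Lambda Q,\qquad g=Jx .
$$
Split $J=J_-+J_0+J_+$ into its strictly lower, diagonal and strictly upper parts with respect to the $s$ blocks. Each off-diagonal $2\times2$ block has norm at most $2/s$, so $\|J_\pm\|\le2$. Also $0\preceq J_0\preceq\frac32I$.

Cluster $i$ starts with block gradient $P_i(g+J_-d)$ and takes $K$ steps. Thus
$$d=-\eta\Phi(g+J_-d),\qquad \Phi=\frac1K\sum_{k<K}(I-\alpha J_0)^k=I-c_K\eta J_0+O(\eta^2),$$
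where $c_K=(K-1)/(2K)$. For small $\eta_0$, solving for $d$ gives
$$
d=-\eta g+\eta^2Ng+O(\eta^3\|g\|),\qquad N=J_-+c_KJ_0 .\tag{6}
$$
Dropping nonnegative terms from $V(x+d)$, we also have
$$
V(x+d)-V(x)\ge2\zeta\langle e,d\rangle-2a\langle x_\perp,d\rangle-a\|d\|^2 .\tag{7}
$$

*Step 2: first-order terms.* We have $g=(3\delta^2\zeta v+u+By,\ y+\delta\zeta w+\Lambda u)$ and $v^\top B=w^\top/16$. Since $\|B\|+\|\Lambda\|\le7/8$,
$$
\langle e,g\rangle=3\delta^2\zeta+\frac{w^\top y}{16},\qquad \langle x_\perp,g\rangle\ge\delta\zeta\,w^\top y+\frac{\rho^2}2 .
$$
Because $a\delta=1/16$, the terms containing $w^\top y$ cancel:
$$
-2\eta\zeta\langle e,g\rangle+2a\eta\langle x_\perp,g\rangle\ge-6\eta\delta^2\zeta^2+a\eta\rho^2 .\tag{8}
$$

*Step 3: second-order terms.* The entries of $B$ are $B_{ij}=\delta\chi_i/s+q_i(\mathbf 1_{i=j}-1/s)$. Therefore
$$
\langle e,N(0,w)\rangle=-\frac1{s^2}\sum_{j<i}q_i\chi_j+\frac{c_K(s-1)}{s^2}\sum_iq_i\chi_i+O(\delta).
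$$
The second sum equals $\frac1{16}\sum_i\chi_i^2\ge0$. For the first, we use
$$\sum_{j<i}\chi_j=\sum_j(s-j)\chi_j=\lfloor s^2/4\rfloor\ge\frac{2s^2}9,\qquad \sum_{j<i}\chi_i\chi_j=-\frac12\sum_i\chi_i^2\le0 ,$$
where the sums over $j<i$ run over both indices. It follows that $\langle e,N(0,w)\rangle\ge1/18-O(\delta)$.

Now $g=\zeta(3\delta^2v,\delta w)+O(\rho)$. This yields $\|g\|=O(\delta|\zeta|+\rho)$ and
$$
\zeta\langle e,Ng\rangle\ge\frac{\delta\zeta^2}{18}-O(\delta^2\zeta^2+|\zeta|\rho),\qquad a\|g\|^2\le\frac{\delta\zeta^2}{16}+O(\delta^3\zeta^2+|\zeta|\rho+a\rho^2).\tag{9}
$$

*Step 4: conclusion.* Substitute (6) into (7), and apply (8) and (9). The remaining errors are $O(\eta^3|\zeta|\,\|g\|+a\eta^2\rho\|g\|+a\eta^3\|g\|^2)$. Since $\frac19-\frac1{16}=\frac7{144}$, there is an absolute $C$ such that
$$
\begin{aligned}
V(x^+)-V(x)\ge{}&\Big(\frac{7\eta^2\delta}{144}-6\eta\delta^2\Big)\zeta^2+a\eta\rho^2\\
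&-C\big(\eta^3\delta\zeta^2+\eta^2\delta^2\zeta^2+\eta^2|\zeta|\rho+a\eta^2\rho^2\big).
\end{aligned}
$$
By Young's inequality, $C\eta^2|\zeta|\rho\le a\eta\rho^2/4+16C^2\eta^3\delta\zeta^2$. Choose $\eta_0$ so that $(C+16C^2)\eta_0\le1/144$. Then
$$V(x^+)-V(x)\ge\theta\zeta^2+\tfrac12a\eta\rho^2,\qquad\theta=\frac{\eta^2\delta}{24}-7\eta\delta^2 .$$
Since $\theta\ge-\eta/2$, the right side is at least $\theta V(x)$. This proves (5).

Finally, let $V(x)>0$ and $\zeta(x)>0$, and increase the learning rate continuously from $0$ to its given value. By (5), $V(x^+)$ stays positive. Hence $\zeta(x^+)$ never vanishes and keeps its sign. ∎

## Appendix B: Proof of Theorem 1

Translate so that $x^*=0$. In both parts, the hypotheses of Lemma A.1 hold.

(a) We have $50\eta^2L^3\le\mu/4$ and $\Delta(x)\ge\mu\|x\|^2$. Also,
$$10h\eta L\sigma_*\|x\|\le\tfrac14h\mu\|x\|^2+100h\eta^2L^2\sigma_*^2/\mu .$$
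Thus (2) becomes
$$\mathbb E\|x^+\|^2\le(1-h\mu/2)\|x\|^2+8h^2\sigma_*^2+100h\eta^2L^2\sigma_*^2/\mu .$$
Summing the geometric series proves the claim.

(b) Here $50\eta^3L^3\le1/(80T)$. By (2), $\mathbb E\|x^t\|^2\le2R^2$ for all $t\le T$. Summing (2) over $t<T$ then gives $\eta\sum_{t<T}\mathbb E\Delta(x^t)\le2R^2$. By convexity,
$$\mathbb EF(\bar x)-F(x^*)\le\frac{2R^2}{\eta T}=32LR^2T^{-2/3}.$$
This completes the proof. ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

Choose $\ell\le L/2$ such that $\delta=\sqrt{\mu/\ell}\le1/4$. Give cluster $i$ the loss $\frac\ell2x^\top A_ix$, with $A_i$ as in Lemma A.2. These losses are $\mu$-strongly convex and $L$-smooth. A round with parameter $\eta$ is a round on the unscaled losses with parameter $\ell\eta$. Start from $x^0=e$, so that $V(x^0)=R^2=1$. Note that $\|x\|^2\ge\zeta^2\ge V(x)$.

(a) Set $\ell=\min\{L/2,\eta_0/\eta\}$ and $c_0=\eta_0^3/192^2$. We claim that
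$$\eta\,\ell^{3/2}\mu^{-1/2}\ge192 .$$
If $\ell=L/2$, this follows from $550>192\cdot2^{3/2}$. Otherwise, it follows from $\eta\le c_0/\mu$.

The claim says that $\delta\le\ell\eta/192$, so in particular $\delta\le1/4$. The factor in (5) is then
$$1+\eta\mu\Big(\frac{\eta\,\ell^{3/2}\mu^{-1/2}}{24}-7\Big)\ge1+\eta\mu .$$
Iterating proves (a).

(b) Set $\ell=\eta_0L$, so that $\ell\eta_t\le\eta_0$ and $\delta=(\eta_0\kappa)^{-1/2}$. For every real $r$,
$$\frac{r^2\delta}{24}-7r\delta^2\ge-294\delta^3=-C_0\kappa^{-3/2},\qquad C_0=294\,\eta_0^{-3/2}.$$
Choose $\kappa_0$ so that $\kappa\ge\kappa_0$ implies $\delta\le1/4$ and $C_0\kappa^{-3/2}\le1/2$. By Lemma A.2, $\zeta(x^t)$ is positive and
$$\zeta(x^t)\ge(1-C_0\kappa^{-3/2})^{T/2}\qquad\text{for all }t\le T .$$
Since $\zeta$ is linear, the same bound holds for $\hat x$. This proves (b). ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 1, with $\eta=1/(16L\sqrt\kappa)$ in part (a).

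For the first lower bound, Theorem 2(b) and the inequality $\ln(1-r)\ge-2r$ on $[0,1/2]$ show that at least $\kappa^{3/2}\ln(1/\epsilon)/(2C_0)$ rounds are needed.

For the second, apply Theorem 2(b) with $\kappa=\kappa_0T^{2/3}$. Then $\|\hat x\|^2\ge(1-\frac1{2T})^TR^2\ge R^2/2$, and so
$$F(\hat x)-F(x^*)\ge\frac\mu2\|\hat x\|^2\ge\frac{LR^2}{4\kappa_0T^{2/3}} .$$
This completes the proof. ∎

## Appendix D: Proof of Theorem 3

*The mean of an epoch.* Assume $\eta L\le1$. Until part (b), implied constants depend only on $s$. Put
$$\bar A=\frac1s\sum_iA_i,\qquad D_i=\sum_bP_bA_iP_b,\qquad \bar D=\frac1s\sum_iD_i .$$
Here $G(x)^2=\frac1s\sum_i\|A_ix\|^2$ and $\Delta(x)=x^\top\bar Ax$. By (1) and strong convexity,
$$
G(x)^2\le L\Delta(x),\qquad G(x)\|x\|\le\sqrt\kappa\,\Delta(x).\tag{10}
$$

The epoch map $\mathcal T$ is a product of $s^2K$ factors $I-\alpha B_r$, each with $B_r=P_bA_i$ for some pair $(i,b)$. We have $\|B_r\|\le L$ and $\|B_rx\|\le\sqrt s\,G(x)$. Applied to $x$, the terms of degree $k\ge1$ in $\alpha$ therefore have total norm at most
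$$(s^2\eta)^kL^{k-1}\sqrt s\,G(x)/k! .$$
In particular, $\|(\mathcal T-I)x\|=O(\eta G(x))$, and the terms of degree at least three contribute $O(\eta^3L^2G(x))$.

Let $n_{ib}$ count the turns of the pair $(i,b)$ in the epoch. Then $\mathbb En_{ib}=1$ in both types of epoch. For one uniform permutation, the indicators of $\pi(i)=b$ and $\pi(j)=c$ have covariance
$$\frac1{s-1}\Big(\mathbf 1_{i=j}-\frac1s\Big)\Big(\mathbf 1_{b=c}-\frac1s\Big).$$
Hence
$$
\operatorname{Cov}(n_{ib},n_{jc})=p'\Big(\mathbf 1_{i=j}-\frac1s\Big)\Big(\mathbf 1_{b=c}-\frac1s\Big),\qquad p'=\frac{ps}{s-1}\le2 .
$$
By reversibility,
$$\mathbb E\sum_{r>r'}B_rB_{r'}=\frac12\,\mathbb E\Big[\Big(\sum_rB_r\Big)^2-\sum_rB_r^2\Big].$$
Moreover, $\sum_rB_r=K\sum_{i,b}n_{ib}P_bA_i$ and $\mathbb E\sum_rB_r^2=K\sum_iD_iA_i$. Expanding the square, we find that $M=\mathbb E\mathcal T$ equals
$$
M=I-s\eta\bar A+\frac{\eta^2}2\Big[\Big(p'-\frac1K\Big)\sum_iD_iA_i-p's\,\bar D\bar A+Y\Big]+Z ,\tag{11}
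$$
where $Y=(s^2+p')\bar A^2-\frac{p'}s\sum_iA_i^2$. The last two matrices satisfy
$$
|x^\top Yx|=O(G(x)^2),\qquad\|Yx\|=O(LG(x)),\qquad\|Zx\|=O(\eta^3L^2G(x)).\tag{12}
$$

*(a)* For any $p$, (11) and (12) give $(M-I)x=-s\eta\bar Ax+O(\eta^2LG(x))$. By (10),
$$\mathbb E\|\mathcal Tx\|^2\le\|x\|^2-\eta\Delta(x)\big(2s-O(\eta L\sqrt\kappa)\big).$$
If $\eta L\sqrt\kappa\le c_s$ with $c_s$ small, this is at most $(1-s\eta\mu)\|x\|^2$.

Now let $p=p^*$, so that $p'=1/K$. Put $W=(I+\frac\alpha2\bar D)^{-1}$ and $\|x\|_W^2=x^\top Wx$. Then $\frac12I\preceq W\preceq I$ and $\|W-I\|\le\eta L$. Equation (11) becomes
$$M-I=-s\eta W^{-1}\bar A+\tfrac12\eta^2Y+Z .$$
By (12),
$$x^\top W(M-I)x=-s\eta\Delta(x)+O\big(\eta^2G(x)^2+\eta^3L^2G(x)\|x\|\big).$$
Together with $\|(\mathcal T-I)x\|=O(\eta G(x))$ and (10), this yields
$$
\mathbb E\|\mathcal Tx\|_W^2\le\|x\|_W^2-\eta\Delta(x)\big(2s-O(\eta L+\eta^2L^2\sqrt\kappa)\big).
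$$
If $\eta L\kappa^{1/4}\le c_s$ with $c_s$ small, this is at most $(1-s\eta\mu)\|x\|_W^2$. In both cases, iterating over the independent epochs proves (a).

*(b)* Implied constants may now depend on $s,K,p$. First use the unscaled matrices (4), with
$$q_i=\tfrac14\operatorname{sign}(p'-1/K)\,\chi_i .$$
Then $\bar A=3\delta^2ee^\top+(I-ee^\top)$ and $A_ie=(3\delta^2v,\delta\chi_iv)$, so $G(e)=O(\delta)$. The $z$–$y$ block of $D_i$ is $(\delta\chi_i/s+q_i(1-1/s))I$. Consequently,
$$e^\top D_iA_ie=(1-1/s)\,\delta\chi_iq_i+O(\delta^2).$$
Both $e^\top\bar D\bar Ae$ and $e^\top Ye$ are $O(\delta^2)$.

Write $M$ in block form with respect to $\mathbb Re\oplus e^\perp$. By (11), for some $c_1>0$ and all small $\eta$,
$$
M_{11}\ge1+c_1\eta^2\delta-O(\eta\delta^2+\eta^3\delta),
$$
$$
\|M_{12}\|=O(\eta^2),\qquad\|M_{21}\|=O(\eta^2\delta),\qquad\|M_{22}\|\le1-s\eta+O(\eta^2)\le1-\eta .
$$
The Schur complement
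$$\varphi(r)=r-M_{11}-M_{12}(rI-M_{22})^{-1}M_{21}$$
is continuous on $[1,\infty)$, and its last term is $O(\eta^3\delta)$ there. Hence there are $\eta_1\in(0,1/2]$ and $C_1\ge4$ such that $\varphi(1)<0$ whenever $\eta\le\eta_1$ and $\delta\le\eta/C_1$. Since $\varphi(r)\to\infty$, it has a root $r>1$, which is an eigenvalue of $M$. Starting from a corresponding real eigenvector gives $\mathbb Ex^{ks}=r^kx^0$.

Finally, rescale as in Appendix C, with $\ell=\min\{L/2,\eta_1/\eta\}$ and $\delta=\sqrt{\mu/\ell}$. The required condition $\delta\le\ell\eta/C_1$ holds whenever
$$\frac{2^{3/2}C_1}{L\sqrt\kappa}\le\eta\le\frac{\eta_1^3}{C_1^2\,\mu}.$$
This completes the proof. ∎
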